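# Pricing the Surrogate Baseline of Multi-Agent Policy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent policy gradient (MAPG) methods subtract a baseline to lower the variance of their estimates. The optimal baseline depends on the Jacobian of the actor network, so Kuba et al. (2021) replace it with a surrogate computed at the output layer. We determine what this replacement costs and how far it can be improved. If the Gram matrix of the Jacobian has condition number $\kappa$, the surrogate's variance can exceed the optimum by the factor $(\kappa+1)^2/4\kappa$, and by no more. No method does better on batches of $S\to\infty$ states, even with $o(S/\log S)$ adaptive backward passes. Jacobian–vector products, which we call probes, are far more useful. With one probe, the best factor is $\Theta(\sqrt\kappa)$. With two, a closed-form baseline achieves the factor $2$ for every network, and no method beats $1+\pi/4$. With $m$ probes, the best factor is $1+(1+o(1))/m$.

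## 1 Introduction

Policy gradient estimates are noisy, and the usual remedy is to subtract a baseline from the action value. The baseline of least variance averages the action values with weights given by the squared norm of the score [8, 13]. In multi-agent learning, a baseline may also depend on the other agents' actions, as in COMA [6].

Kuba et al. [10] derived the optimal baseline (OB) for this setting. Evaluating it takes a gradient norm for every state and action, so they proposed a *surrogate* that differentiates only with respect to the actor's output layer. The surrogate is the baseline in their experiments, and their comparison with COMA (their Theorem 4) measures variance at the output layer too. The same weights have since been used for language models, justified by assuming that the network propagates gradients isotropically [11]. Value-function corrections are known to be arbitrarily far from optimal in some examples [14]. To our knowledge, it has remained open whether any cheap baseline is close to optimal for the *true* gradient of every network.

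Randomised linear algebra suggests an approach. Random matrix–vector products estimate norms [9], including per-example gradient norms [4], and they fit structured approximations to matrices [1, 2]. The closest result is that of Amsel et al. [1]. When one coefficient is fitted per row, $m\ge3$ Gaussian products give an expected relative excess of exactly $1/(m-2)$, and the order $1/m$ is necessary. Those bounds concern a different fitting problem, and they determine neither the threshold nor the constant for baselines.

We make three contributions.

1. We find the exact worst-case loss of the surrogate, and give a game in which it adds variance to a noiseless COMA estimator.
2. We prove lower bounds for all baselines computed by adaptive forward-mode and reverse-mode differentiation over a batch. With fewer than two probes, a bounded loss requires a number of backward passes linear in the batch size.
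3. We show that two probes give at most twice the optimal variance, and that the same rule is asymptotically optimal for many probes.

## 2 Preliminaries & Background

### 2.1 The Local Variance

Fix an agent $i$. A *context* is a state $s$ together with the other agents' actions $a^{-i}$. Within a context, we write $\pi(a)=\pi^i_\theta(a|s)$ and $Q(a)=\hat Q(s,a^{-i},a)$, where $\theta\in\mathbb R^p$. The *local variance* of a baseline $b$, summed over coordinates, is
$$\mathcal V(b)=\mathbf{Var}_{a\sim\pi}\big[(Q(a)-b)\nabla_\theta\log\pi(a)\big].$$
In the decomposition of [10], the variance of a one-step MAPG estimator is the average of $\mathcal V$ over contexts, plus two nonnegative terms that do not depend on $b$. Our upper bounds on ratios of local variances therefore hold for that total as well.

### 2.2 The Optimal Baseline and Its Surrogate

The policy depends on $\theta$ through an output layer $\psi\in\mathbb R^d$, such as the logits. Let $J=\partial\psi/\partial\theta$ and $z(a)=\nabla_\psi\log\pi(a)$, so that $\nabla_\theta\log\pi=J^\top z$. The action space may be discrete or continuous. We assume that $Q$ is bounded, $\mathbb E z=0$ and $\mathbb E\|z\|^2<\infty$. We ignore contexts with $J^\top z\equiv0$, where $\mathcal V\equiv0$. The OB and its surrogate are
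$$b^{\rm opt}=\frac{\mathbb E[Q\|J^\top z\|^2]}{\mathbb E\|J^\top z\|^2},\qquad b^*=\frac{\mathbb E[Q\|z\|^2]}{\mathbb E\|z\|^2}.$$
A context has *condition number at most $\kappa$* if, for some $c>0$,
$$c\|x\|^2\le\|J^\top x\|^2\le\kappa c\|x\|^2\quad\text{for all $x$ in the span of the vectors } z(a).$$
The value $\kappa=\infty$ imposes no restriction.

### 2.3 Baselines with Limited Access to the Actor

Consider a batch of $S$ contexts. A *rule* knows $\pi$, $Q$ and $z$ in each of them. It learns about the Jacobians $J_1,\dots,J_S$ through the two modes of automatic differentiation:

- a **probe** maps $x\in\mathbb R^p$ to $(J_1x,\dots,J_Sx)$;
- a **backward pass** maps $(w_1,\dots,w_S)$ to $\sum_tJ_t^\top w_t$.

Each costs a constant multiple of one evaluation of the actor on the batch. A rule may be randomised and adaptive. It outputs baselines $b_1,\dots,b_S$ without seeing agent $i$'s sampled actions, so the gradient estimate stays unbiased.

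Let $\rho_\kappa(S,m,L)$ be the infimum of the $\rho$ for which some rule with $m$ probes and $L$ backward passes guarantees
$$\mathbb E\sum_t\mathcal V_t(b_t)\le\rho\sum_t\mathcal V_t(b^{\rm opt}_t)$$
on every batch of $S$ contexts with condition numbers at most $\kappa$. COMA and the surrogate are rules with $m=L=0$.

## 3 Analysis and Improvement of the Surrogate Baseline

### 3.1 Analysis of the Surrogate

Let $L_0^2$ be the space of mean-zero, square-integrable functions of $a\sim\pi$, and define
$$Tu=Qu-\mathbb E[Qu].$$
This operator is bounded and self-adjoint on $L_0^2$, because $\langle Tu,u'\rangle=\mathbb E[Quu']$. Let $P_I$ be its spectral projection for a Borel set $I$, and put $\nu_u(I)=\|P_Iu\|^2$. We define two measures on the real line:
$$\nu=\sum_{k=1}^p\nu_{\partial\log\pi/\partial\theta_k},\qquad \nu_0=\sum_{k=1}^d\nu_{z_k}.$$

**Lemma 1 (Spectral form of the local variance).** *We have $\mathcal V(b)=\int(\lambda-b)^2\,d\nu(\lambda)$. The normalised means of $\nu$ and $\nu_0$ are $b^{\rm opt}$ and $b^*$. If the condition number is at most $\kappa<\infty$, then $c\nu_0\le\nu\le\kappa c\nu_0$.*

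The proof is in Appendix A. A good rule must thus locate the mean of an unknown measure to within that measure's own standard deviation. The surrogate uses the mean of a reweighted measure, so the classical bound for approximate weights [12] applies.

**Theorem 1.** *In every context with condition number at most $\kappa$,*
$$\mathcal V(b^*)\le\frac{(\kappa+1)^2}{4\kappa}\,\mathcal V(b^{\rm opt}).$$

This is also proved in Appendix A.

### 3.2 Lower Bounds for All Rules

**Theorem 2.** *Fix $m$ and $\kappa$. Let $L=o(S/\log S)$, or merely $L=o(S)$ if $\kappa=\infty$, and write $\rho_\kappa(m)=\liminf_{S\to\infty}\rho_\kappa(S,m,L)$. For finite $\kappa$,*
$$\rho_\kappa(0)\ge\frac{(\kappa+1)^2}{4\kappa},\qquad \rho_\kappa(1)\ge1+\frac{(\kappa-1)^2}{4\kappa^{3/2}}.$$
*Moreover,*
$$\rho_\infty(0)=\rho_\infty(1)=\infty,\qquad\rho_\infty(2)\ge1+\frac\pi4,\qquad\rho_\infty(m)\ge1+\frac1{(\sqrt m+1)^2}.$$
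*These bounds already hold for log-linear actors with three actions, at the uniform policy.*

*Proof sketch.* (Appendix B has the full proof.) We arrange for $\nu$ to have two atoms in each context, whose masses are the squared lengths of two Gaussian vectors with random variances. A probe shows one coordinate of each vector. A backward pass can examine one context closely, but $L$ passes change the contexts' log-likelihoods by only $O(Lp)$ in total. They also cannot steer the probes in a way that helps a typical context. What remains is to compare two variances from $m$ samples of each, and three priors give the stated bounds. ∎

Theorems 1 and 2 show that the surrogate is minimax among rules without probes. The order of $L$ for $\kappa=\infty$ cannot be improved, since $2S$ backward passes determine the OB when there are three actions.

### 3.3 The Probed Baseline

Draw independent $g_1,\dots,g_m\sim N(0,I_p)$. In every context, probe $r$ reveals the function $u^{(r)}(a)=\langle z(a),Jg_r\rangle$. The *probed baseline* is
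$$\hat b_m=\frac{\mathbb E_{a\sim\pi}\big[Q(a)\sum_{r}u^{(r)}(a)^2\big]}{\mathbb E_{a\sim\pi}\big[\sum_{r}u^{(r)}(a)^2\big]}.\tag{1}$$

**Theorem 3.** *In every context, whatever its condition number,*
$$\mathbb E\,\mathcal V(\hat b_m)\le(1+c_m)\,\mathcal V(b^{\rm opt}),$$
*where $c_2=1$, and $c_m=\frac{m+4}{(m-2)(m-4)}$ for $m\ge5$.*

The proof is in Appendix C.1. The case $m=2$ is delicate, because the reciprocal of the denominator in (1) can have infinite mean. This is why the formula $1/(m-2)$ for ordinary sketched regression diverges there. The symmetry of $T$ saves one probe.

Together with Theorem 2, we obtain
$$1+\pi/4\le\rho_\infty(2)\le2,\qquad\rho_\infty(m)=1+1/m+O(m^{-3/2}).$$
A single probe can be combined with the surrogate to match the remaining lower bound.

**Theorem 4.** *There is a rule with one probe and no backward passes whose output $\tilde b$ satisfies $\mathbb E\,\mathcal V(\tilde b)\le(2+\sqrt\kappa)\,\mathcal V(b^{\rm opt})$ in every context with condition number at most $\kappa$. The rule need not know $\kappa$.*

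The proof is in Appendix C.2. Hence $\rho_\kappa(1)=\Theta(\sqrt\kappa)$.

### 3.4 Implementation of the Probed Baseline

For a softmax actor, let $y$ and $y'$ be the derivatives of the logits along two Gaussian parameter directions. The surrogate averages $Q$ with weights proportional to $\pi(a)(1+\|\pi\|^2-2\pi(a))$. To obtain $\hat b_2$, replace these weights with
$$\pi(a)\big[(y_a-\langle\pi,y\rangle)^2+(y'_a-\langle\pi,y'\rangle)^2\big].$$
The same two directions serve all states and all values of $a^{-i}$. No further critic evaluations are needed.

## 4 Numerical Toy Example

Consider a one-step game with $n$ agents and reward $\sum_jq(a^j)$. Each agent has a scalar parameter $\theta$, currently zero, and logits $\log\pi(a)+\theta/q(a)$.

| $a$ | $\pi(a)$ | $q(a)$ | score | surrogate weight |
|---|---|---|---|---|
| 1 | 2/9 | 1 | 1 | 13/36 |
| 2 | 2/9 | 4 | 1/4 | 13/36 |
| 3 | 5/9 | −2 | −1/2 | 10/36 |

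Since $\mathbb Eq=\mathbb E[1/q]=0$, the local advantage is $q(a)$ and the score is $1/q(a)$. The COMA estimator is therefore identically $1$. The surrogate exceeds COMA's baseline by $5/4$, which raises the variance from $0$ to $(5/4)^2\,\mathbb E[q^{-2}]=75/128$. The probed baseline equals the OB here and has variance $0$.

## 5 Conclusion

The surrogate of [10] has the best worst-case guarantee available without probes, but that guarantee degrades linearly with the condition number. Two probes suffice for a guarantee that holds for all networks. They are also necessary, unless the number of backward passes is linear in the batch size. The exact constants for one and two probes remain open.

Our lower bounds concern scalar baselines under batched black-box differentiation. They do not cover per-example gradient norms extracted from the network's internals, or estimators that sum over the agent's actions instead of sampling one [5]. We treat expectations over that agent's actions as exact, and we have not tested the probed baseline in training.

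## A Proofs of the Results about the Surrogate

**Proof of Lemma 1.** For $u\in L_0^2$, the centred version of $(Q-b)u$ is $(T-b)u$. Hence
$$\mathbf{Var}[(Q-b)u]=\|(T-b)u\|^2=\int(\lambda-b)^2d\nu_u.$$
Also $\nu_u(\mathbb R)=\mathbb Eu^2$ and $\int\lambda\,d\nu_u=\mathbb E[Qu^2]$. Summing over coordinates gives the first two claims.

For the third, let $B$ be the Gram matrix of $P_Iz_1,\dots,P_Iz_d$. It is positive semidefinite, and its range lies in the span of the $z(a)$. The claim follows from $\nu_0(I)=\operatorname{tr}B$ and $\nu(I)=\operatorname{tr}(J^\top BJ)$. ∎

In particular,
$$\mathcal V(b)=\mathcal V(b^{\rm opt})+\nu(\mathbb R)(b-b^{\rm opt})^2.\tag{2}$$

**Proof of Theorem 1.** Rescale $J$ so that $d\nu=h\,d\nu_0$ with $1\le h\le\kappa$. Let $\tau=2\kappa/(\kappa+1)$ and $\delta=(\kappa-1)/(\kappa+1)$, so that $|1-\tau/h|\le\delta$. Since $\int(\lambda-b^*)h^{-1}d\nu=0$, Cauchy–Schwarz gives
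$$\nu(\mathbb R)^2(b^{\rm opt}-b^*)^2=\Big(\int(\lambda-b^*)(1-\tau/h)\,d\nu\Big)^2\le\delta^2\,\nu(\mathbb R)\,\mathcal V(b^*).$$
By (2), $\mathcal V(b^{\rm opt})\ge(1-\delta^2)\mathcal V(b^*)$, and $1-\delta^2=4\kappa/(\kappa+1)^2$. ∎

## B Proof of Theorem 2

### B.1 The Hard Instances

Take a one-step game with $S$ initial states and reward $\sum_jq(a^j)$, where
$$q=\tfrac12\big(1-\sqrt3,\ 1,\ 1+\sqrt3\big).$$
The batch has one context at each state, and the policy is uniform. The other agents add a known constant to $Q$, which we subtract.

Both $1/q$ and $1/(q-1)$ have mean zero, so they are eigenfunctions of $T$ with eigenvalues $0$ and $1$. Let $e_1,e_2\in\mathbb R^3$ be their normalisations in $L_0^2$. Given $H_t\in\mathbb R^{2\times p}$, let the logits at state $t$ be $J_t\theta$, where $J_t=(e_1\ e_2)H_t$, and evaluate at $\theta=0$. The context's condition number is that of $H_tH_t^\top$. If $h_1,h_2$ are the squared row lengths of $H_t$, then $\mathcal V_t(b)=\ell(h,b)$, where
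$$\ell(\sigma,b)=\sigma_1b^2+\sigma_2(1-b)^2=\frac{\sigma_1\sigma_2}{\sigma_1+\sigma_2}+(\sigma_1+\sigma_2)(b-w)^2,\qquad w=\frac{\sigma_2}{\sigma_1+\sigma_2}.\tag{3}$$

**Remark.** When $\kappa=\infty$, the proof below also works with four actions, taking $q=(0,0,1,1)$, $e_1=\sqrt2(1,-1,0,0)$ and $e_2=\sqrt2(0,0,1,-1)$. The expected gradient is then zero in every context, so the local variance is the entire variance of the estimator.

### B.2 Reduction to a Comparison of Two Variances

Let $\varphi_\sigma$ be the density of a matrix $Y\in\mathbb R^{2\times m}$ with independent rows $N(0,\sigma_1I_m)$ and $N(0,\sigma_2I_m)$. For a measure $\Pi$ on $(0,\infty)^2$, define
$$R_m(\Pi)=\int\min_b\int\ell(\sigma,b)\varphi_\sigma(y)\,\Pi(d\sigma)\,dy,\qquad R_*(\Pi)=\int\frac{\sigma_1\sigma_2}{\sigma_1+\sigma_2}\,\Pi(d\sigma).$$

**Lemma 2.** *Let $\Pi$ be finite and nonzero, with compact support on which $1/\kappa<\sigma_1/\sigma_2<\kappa$. Then $\rho_\kappa(m)\ge R_m(\Pi)/R_*(\Pi)$.*

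*Proof.* Normalise $\Pi$ to a probability measure. Choose $p=p(S)\to\infty$ with $Lp/S\to0$. If $\kappa<\infty$, also require $p/\log S\to\infty$. The hypothesis on $L$ permits this.

Draw $\sigma^1,\dots,\sigma^S$ independently from $\Pi$, and let $D$ be the diagonal matrix of their $2S$ entries. Let $H=D^{1/2}G$, where $G\in\mathbb R^{2S\times p}$ is standard Gaussian. The $H_t$ are the two-row blocks of $H$. Probes and backward passes amount to products with $H$ and $H^\top$.

Our estimates will be uniform over rules, so we may fix the rule's randomness. We may clip its outputs to $[0,1]$. By replacing redundant queries and padding, we may assume that the probes form a matrix $X\in\mathbb R^{p\times m}$ with orthonormal columns. Likewise, the backward queries form a matrix $W\in\mathbb R^{2S\times L}$ of full column rank. Let $Y=HX$, with blocks $Y_t$, and let $X_\perp$ complete $X$ to an orthogonal matrix.

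We use the standard principle for adaptive linear observations of a Gaussian (compare [3]). Conditional laws and likelihood ratios are the same as if the realised queries had been fixed in advance. This follows by induction, since each query is fixed given the earlier answers.

*Step 1: the probe answers are nearly fresh samples.* Condition on $D$. Let $u_1,\dots,u_L$ be the Gram–Schmidt orthonormalisation of the columns of $D^{1/2}W$, and collect them in a matrix $U$. At any time, the block of $G$ that is orthogonal to the earlier $u_l$ on the left and to the earlier probes on the right is conditionally standard Gaussian.

Let $\zeta_l$ be the projection of $G^\top u_l$ onto the orthogonal complement of the probes that precede backward pass $l$. It lies in that block, so $\mathbb E\|\zeta_l\|^2\le p$. Therefore $\Xi=U^\top GX_\perp$ satisfies
$$\mathbb E\|\Xi\|_F^2\le Lp.\tag{4}$$

Consider probe $x_k$, and let $P$ project onto the span of the $u_l$ that precede it. The vector $(I-P)Gx_k$ is conditionally standard Gaussian on the range of $I-P$. Adding an independent standard Gaussian on the range of $P$ gives a vector $\xi_k\sim N(0,I_{2S})$, independent of $D$ and of $\xi_1,\dots,\xi_{k-1}$. Since $x_k$ is orthogonal to the earlier probes, $\|PGx_k\|^2\le\sum_l\|\zeta_l\|^2$. Thus
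$$\mathbb E\|Gx_k-\xi_k\|^2\le L(p+1)=o(S).$$
It follows that, for a uniformly random $t$, the block $Y_t$ converges in law to the mixture $\int\varphi_\sigma\,\Pi(d\sigma)$.

*Step 2: the backward answers add little.* The answers are equivalent to the pair $(Y,Z)$, where $Z=W^\top HX_\perp$. For fixed queries, $Y$ and $Z$ are independent given $D$. The likelihood of $D$ is therefore proportional to $e^{F(D)}\prod_t\varphi_{\sigma^t}(Y_t)$, where
$$F(D)=-\tfrac{p-m}2\log\det(W^\top DW)-\tfrac12\operatorname{tr}\big(Z^\top(W^\top DW)^{-1}Z\big).$$
Let $\omega_t$ be the oscillation of $F$ as $\sigma^t$ ranges over the support of $\Pi$, with the transcript and the other variances fixed.

Let $C\ge1$ bound all ratios of coordinates of points in that support. Let $U_t$ be block $t$ of $U$, and put $N=U_t^\top U_t\preceq I$. Replacing the true $\sigma^t$ by $\sigma'$ changes $F$ by
$$-\tfrac{p-m}2\log\det M+\tfrac12\operatorname{tr}\big(\Xi^\top(I-M^{-1})\Xi\big),\qquad M=I+U_t^\top\operatorname{diag}(\sigma'_j/\sigma^t_j-1)\,U_t.$$
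We have $I-(1-1/C)N\preceq M\preceq I+CN$. Inverting gives $I-CN\preceq M^{-1}\preceq I+CN$, and hence also $|\log\det M|\le C\operatorname{tr}N$. Consequently
$$\omega_t\le C\big(p\|U_t\|_F^2+\|U_t\Xi\|_F^2\big).$$
Summing over $t$ and using (4), we get $\mathbb E\sum_t\omega_t\le2CLp=o(S)$.

*Step 3: the risk.* Let $r(y)$ be the least posterior expectation of $\ell(\sigma,b)$ given only $Y=y$. This function is bounded and continuous, and its mean under the mixture is $R_m(\Pi)$.

Given the transcript and all the other variances, the posterior of $\sigma^t$ is at least $e^{-\omega_t}$ times the posterior that defines $r(Y_t)$. Hence Steps 1 and 2 give
$$\frac1S\sum_t\mathbb E\,\ell(\sigma^t,b_t)\ge\frac1S\sum_t\mathbb E\big[e^{-\omega_t}r(Y_t)\big]\ge R_m(\Pi)-o(1).$$
The squared row lengths of $H_t$, divided by $p$, differ from $\sigma^t$ by $O(p^{-1/2})$ in $L^2$. Since $b_t\in[0,1]$,
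$$\mathbb E\sum_t\mathcal V_t(b_t)\ge pS\,(R_m(\Pi)-o(1)).$$
On the other hand, concavity of $\sigma_1\sigma_2/(\sigma_1+\sigma_2)$ gives $\mathbb E\sum_t\mathcal V_t(b_t^{\rm opt})\le pS\,R_*(\Pi)$. This proves the lemma for $\kappa=\infty$.

For finite $\kappa$, concentration of the entries of $H_tH_t^\top/p$ shows that some context has condition number above $\kappa$ with probability at most $Se^{-\Omega(p)}=o(1)$. The normalised loss is at most $\|H\|_F^2/(pS)$, which has bounded second moment. Discarding that event therefore changes the expected loss by $o(pS)$. ∎

### B.3 The Three Priors

**No probe or one probe.** The case $\kappa=1$ is trivial. For $1<k<\kappa$, let $\Pi$ be uniform on $\{(1,k),(k,1)\}$. The two values of $w$ differ by $\Delta=(k-1)/(k+1)$, so the squared distances from any $b$ to them sum to at least $\Delta^2/2$. By (3),
$$\frac{R_m}{R_*}\ge1+\frac{(k-1)^2}{4k}\int\min(\varphi_{(1,k)},\varphi_{(k,1)}).$$
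For $m=0$, the integral is $1$. For $m=1$, it is $\frac4\pi\arctan k^{-1/2}\ge k^{-1/2}$. Letting $k\uparrow\kappa$ proves the claims for $m\le1$, including those for $\kappa=\infty$.

**Two probes.** The statistics $x_j=\frac12\|\text{row } j\text{ of }Y\|^2$ are sufficient, and they are exponential with means $\sigma_j$. Let $(1/\sigma_1,1/\sigma_2)$ be $(r,\varepsilon r)$ or $(\varepsilon r,r)$, and give $r$ Lebesgue measure on $[1,A]$ in each branch. Then $R_*=2\log A/(1+\varepsilon)$.

Put $B(x)=\int_1^Are^{-rx}dr$. The integrals of $(\sigma_1+\sigma_2)$ times the density of $(x_1,x_2)$ over the two branches are $(1+\varepsilon)B(x_1+\varepsilon x_2)$ and $(1+\varepsilon)B(\varepsilon x_1+x_2)$. Minimising (3) over $b$ gives
$$R_2-R_*=\frac{(1-\varepsilon)^2}{1+\varepsilon}\iint\frac{dx_1\,dx_2}{1/B(x_1+\varepsilon x_2)+1/B(\varepsilon x_1+x_2)}.$$
Fix $K>1$. For $x\in[K/A,1/K]$ we have $B(x)\ge\beta_K/x^2$, where $\beta_K=\int_{1/K}^Kye^{-y}dy$. Also,
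$$\iint_{[a,b]^2}\frac{dx_1\,dx_2}{x_1^2+x_2^2}=2\int_a^b\Big(\frac\pi4-\arctan\frac ax\Big)\frac{dx}x\ge\frac\pi2\log\frac ba-2.$$
Letting $\varepsilon\to0$, Lemma 2 and Fatou's lemma give, for $A>K^2$,
$$\rho_\infty(2)\ge1+\beta_K\,\frac{\frac\pi2\log(A/K^2)-2}{2\log A}.$$
Now let $A\to\infty$ and then $K\to\infty$ to obtain $1+\pi/4$.

**Many probes.** We use a weighted van Trees argument [7]. Let $m\ge1$ and $\sigma=(e^{-x/2},e^{x/2})$. Then $w=1/(1+e^{-x})$, its derivative is $v=w(1-w)$, and
$$\ell=\sqrt v\,\big(1+(b-w)^2/v\big).$$
Take $\Pi(dx)=v^{\alpha-1/2}dx$ with $\alpha=\sqrt m/2$.

Lemma 2 extends to this $\Pi$ by truncation and monotone convergence. Indeed, $R_*<\infty$, and the minimum inside $R_m$ is $A_1A_2/(A_1+A_2)$, which increases with each $A_j=\int\sigma_j\varphi_\sigma(y)\,d\Pi$.

Let $x$ have density $f\propto v^\alpha$, so that $w\sim\mathrm{Beta}(\alpha,\alpha)$. For the minimising $b=b(Y)\in[0,1]$, we have $R_m/R_*=1+\mathbb E[(b-w)^2/v]$. Put
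$$\Lambda=\partial_x\log\big(f(x)\varphi_\sigma(Y)\big)=\alpha(1-2w)+\partial_x\log\varphi_\sigma(Y).$$
Given $x$, the last term has mean $0$ and variance $m/4$. Integration by parts in $x$ and the Beta moments give
$$\mathbb E[(b-w)\Lambda]=\mathbb Ev=\frac\alpha{2(2\alpha+1)},\qquad\mathbb E[v\Lambda^2]=\Big(\frac m4+\frac{\alpha^2}{2\alpha+3}\Big)\mathbb Ev.$$
By Cauchy–Schwarz,
$$\mathbb E\frac{(b-w)^2}v\ge\frac{(\mathbb Ev)^2}{\mathbb E[v\Lambda^2]}=\frac{\sqrt m/(\sqrt m+1)}{m+m/(\sqrt m+3)}\ge\frac1{(\sqrt m+1)^2}.$$
This completes the proof of Theorem 2. ∎

## C Proofs of the Results about Probed Baselines

Throughout, we rescale $J$ so that $\nu(\mathbb R)=1$, and write $\mu=b^{\rm opt}$. By (2), it suffices to compare the mean squared distance from $\mu$ with $\mathcal V(\mu)$.

### C.1 Proof of Theorem 3

**Lemma 3.** *Let $f$ be a probability vector with positive entries. Let the $\chi_k$ be independent chi-squared variables with $m$ degrees of freedom, where $m=2$ or $m\ge5$. Put $Z=\sum_kf_k\chi_k$ and $w_k=f_k\chi_k/Z$. If $\sum_kf_kd_k=0$, then*
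$$\mathbb E\Big(\sum_kw_kd_k\Big)^2\le c_m\sum_kf_kd_k^2.$$

*Proof for $m=2$.* We may take the $\chi_k$ to be standard exponentials. For $y\ge0$, define
$$r_k=\frac1{1+yf_k},\qquad\phi=\prod_kr_k\le\frac1{1+y},\qquad h=\sum_kf_kr_k.$$
Weighting by $e^{-yZ}$ has total mass $\phi$, and makes the $\chi_k$ independent exponentials with means $r_k$. Since $Z^{-2}=\int_0^\infty ye^{-yZ}dy$,
$$\mathbb E\Big(\sum_kw_kd_k\Big)^2=\int_0^\infty y\phi\Big[\Big(\sum_kf_kd_kr_k\Big)^2+\sum_kf_k^2d_k^2r_k^2\Big]dy.\tag{5}$$
Let $\gamma=1/(1+y)$. Because $\sum_kf_k/r_k\le1+y$, we have $\sum_kf_k(r_k-\gamma)^2/r_k\le h-\gamma$. The centring of $d$ and Cauchy–Schwarz then give
$$\Big(\sum_kf_kd_kr_k\Big)^2=\Big(\sum_kf_kd_k(r_k-\gamma)\Big)^2\le(h-\gamma)\sum_kf_kd_k^2r_k.$$
Substitute this into (5), and note that $(\phi r_k)'=-\phi r_k(h+f_kr_k)$ and $y\phi r_k\to0$ as $y\to\infty$. Integrating by parts, the coefficient of $f_kd_k^2$ is
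$$\int_0^\infty y\phi r_k(h+f_kr_k-\gamma)\,dy=\int_0^\infty\phi r_k(1-y\gamma)\,dy\le\int_0^\infty\frac{dy}{(1+y)^2}=1.$$

*Proof for $m\ge5$.* Write $\sum_kw_kd_k=N/Z$, where $N=\sum_kf_kd_k(\chi_k-m)$. By convexity, $Z^{-2}\le\sum_lf_l\chi_l^{-2}$.

Weighting by $\chi_l^{-2}$ has total mass $1/((m-2)(m-4))$, and lowers the degrees of freedom of $\chi_l$ to $m-4$. The variables $\chi_k-m$ remain orthogonal, since they are independent and only one has nonzero mean. Their second moments are at most $2m+8$. Hence
$$\mathbb E\frac{N^2}{Z^2}\le\frac{2m+8}{(m-2)(m-4)}\sum_kf_k^2d_k^2.$$
The positive and negative parts of $(f_kd_k)_k$ have equal sums, so $\sum f_k^2d_k^2\le\frac12(\sum f_k|d_k|)^2\le\frac12\sum f_kd_k^2$. ∎

**Proof of Theorem 3.** Rotating the parameters changes neither $\mathcal V$ nor the law of the probes. We may therefore assume that the nonzero score coordinates are $\sqrt{f_k}\,e_k$, with the $e_k$ orthonormal in $L_0^2$ and $\sum_kf_k=1$.

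Let $t_{kl}=\langle e_k,(T-\mu)e_l\rangle$. This matrix is symmetric, and $\sum_kf_kt_{kk}=0$. By Bessel's inequality,
$$\mathcal V(\mu)=\sum_kf_k\|(T-\mu)e_k\|^2\ge\sum_kf_kt_{kk}^2+\sum_{k<l}(f_k+f_l)t_{kl}^2.\tag{6}$$

Let $x_k\in\mathbb R^m$ collect the $k$th coordinates of the probes. Define $w_k$ as in Lemma 3, with $\chi_k=\|x_k\|^2$. Then (1) reads
$$\hat b_m-\mu=\sum_kw_kt_{kk}+2\sum_{k<l}\sqrt{w_kw_l}\;t_{kl}\cos\angle(x_k,x_l).$$
Given the lengths of the $x_k$, the cosines are centred and uncorrelated, with second moment $1/m$. Therefore
$$\mathbb E(\hat b_m-\mu)^2=\mathbb E\Big(\sum_kw_kt_{kk}\Big)^2+\frac1m\sum_{k<l}\mathbb E[4w_kw_l]\,t_{kl}^2.$$
Lemma 3 bounds the first term by $c_m\sum_kf_kt_{kk}^2$.

For the second term, put $\eta=f_k+f_l$, and apply Lemma 3 to the centred indicator of $\{k,l\}$. This gives $\mathbb E(w_k+w_l-\eta)^2\le c_m\eta(1-\eta)$. By the triangle inequality and Cauchy–Schwarz,
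$$\mathbb E[4w_kw_l]\le\mathbb E(w_k+w_l)^2\le\Big(\eta+\sqrt{c_m\eta(1-\eta)}\Big)^2\le(1+c_m)\eta.$$
Since $c_m\ge1/(m-1)$, we have $(1+c_m)/m\le c_m$. Comparison with (6) yields $\mathbb E(\hat b_m-\mu)^2\le c_m\mathcal V(\mu)$. ∎

### C.2 Proof of Theorem 4

**Lemma 4.** *Let $A$ and $B\ne0$ be positive semidefinite, and let $g$ be standard Gaussian. Then*
$$\Pr(g^\top Ag\ge g^\top Bg)\le\sqrt{\operatorname{tr}A/\operatorname{tr}B}.$$

*Proof.* We may assume $\operatorname{tr}A<\operatorname{tr}B$. Let $\alpha_j$ and $-\beta_j$ be the positive and negative eigenvalues of $A-B$. Then $\sum\alpha_j\le\operatorname{tr}A$ and $\sum\beta_j-\sum\alpha_j=\operatorname{tr}B-\operatorname{tr}A$. It follows that $\sum\alpha_j/\sum\beta_j\le\operatorname{tr}A/\operatorname{tr}B$.

If two independent copies of $g^\top(A-B)g$ are nonnegative, so is their sum. The squared probability is thus at most $\Pr(X\le X')$, where $X=\sum\beta_jE_j$ and $X'=\sum\alpha_jE_j'$, with independent standard exponentials $E_j,E'_j$.

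View $X$ as a sequence of waiting times, as in reliability theory. Memorylessness gives $\mathbb EX\le x+\Pr(X>x)\,\mathbb EX$, that is, $\Pr(X\le x)\le x/\mathbb EX$. Hence $\Pr(X\le X')\le\sum\alpha_j/\sum\beta_j$. ∎

**Proof of Theorem 4.** One Gaussian probe $g$ reveals $u=\langle z,Jg\rangle$, and hence the measure $\nu_u$, which is almost surely nonzero. For each $I$, we have $\nu_u(I)=g^\top A_Ig$ for a positive semidefinite matrix $A_I$ of trace $\nu(I)$. Put $M(I)=\nu_u(I)\,\nu_0(I)$, and output
$$\tilde b=\inf\big\{y:\ M((y,\infty))\le M((-\infty,y])\big\}.$$

For $x>0$, let $I$ be $(\mu+x,\infty)$ or $(-\infty,\mu-x)$, and put $\eta=\nu(I)$. Since $M$ is monotone under inclusion, $\tilde b\in I$ implies $M(I)\ge M(I^c)$. If $\eta<1$, Lemmas 4 and 1 give
$$\Pr(\tilde b\in I)\le\sqrt{\frac{\nu_0(I)\,\eta}{\nu_0(I^c)(1-\eta)}}\le\sqrt\kappa\,\frac\eta{1-\eta}.$$
Multiplying by $1-\eta$ and rearranging shows that $\Pr(\tilde b\in I)\le(1+\sqrt\kappa)\eta$. This is trivially true when $\eta=1$ as well. Adding the two tails and integrating against $2x\,dx$ gives $\mathbb E(\tilde b-\mu)^2\le(1+\sqrt\kappa)\,\mathcal V(\mu)$. ∎
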